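\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Particle systems for non-linear diffusion\\ based on R\'enyi entropy estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pearson type II and Student distributions maximize R\'enyi entropy, and they are also the Barenblatt profiles of the equation $\partial_tu=\Delta u^q$. We show that the nearest neighbour estimator of this entropy generates the equation. Let $N$ Brownian particles in $\R^m$ drift along the gradient of the estimator of $N\int u^q$, and let the diffusivity of each particle be the amount by which that estimator falls when the particle is left out. The particles start as an independent sample from a bounded density with finite variance. For every dimension, every real $q>1$ and every fixed number $k>q-1$ of neighbours, we prove that their empirical measure converges to the solution of the porous medium equation. The estimator remains consistent along the flow, in $L^1$ with respect to time. A one-sided version of the nearest neighbour distance gives the fast diffusion equation for $\max\{1-1/m,\,m/(m+2)\}<q<1$. The systems have no bandwidth and no added viscosity, and $k$ does not grow with $N$.
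\end{abstract}

\section{Introduction}
\label{sec:intro}

The R\'enyi entropy of order $q\neq1$ of a density $f$ on $\R^m$ is
\[
H_q(f)=\frac1{1-q}\log G_q(f),\qquad G_q(f)=\int_{\R^m}f^q(x)\,dx,
\]
and its counterpart for $q=1$ is the differential entropy $H_1(f)=-\int f\log f$. The same power of the density appears in the equation
\begin{equation}\label{eq:pde}
\partial_tu=\Delta(u^q),
\end{equation}
which is called the \emph{porous medium equation} for $q>1$ and the \emph{fast diffusion equation} for $q<1$. Cadirci, Evans, Leonenko and Seleznjev \cite{cels} use a nearest neighbour estimator $\hat G_{k,N,q}$ of $G_q$ to test for the distributions of maximum R\'enyi entropy. They remark that for $q>1$ these distributions are the Barenblatt solutions of \eqref{eq:pde}. This suggests asking whether the estimator itself, with $k$ fixed, can drive a sample along \eqref{eq:pde} and hence towards maximum entropy.

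In this paper we show that it can. For $q>1$ put $\cH=N\hat G_{k,N,q}$, regarded as a function of the set $\cX=\{X_1,\ldots,X_N\}$, and consider the system
\begin{equation}\label{eq:sde}
dX_i=\nabla_i\cH\,dt+\sqrt{2a_i}\,dB_i,\qquad a_i=\cH(\cX)-\cH(\cX\setminus\{X_i\}),
\end{equation}
where the $B_i$ are independent Brownian motions. We start it from a sample of a bounded density with finite variance. Theorem~\ref{thm:main} states that for every fixed $k>q-1$ the empirical measure converges to the solution of \eqref{eq:pde}, with constant exactly one. The solution may have a free boundary. For $\max\{1-1/m,m/(m+2)\}<q<1$ the same holds with a one-sided form of the estimator.

Nearest neighbour estimation of entropy goes back to \cite{kl}, and was developed for R\'enyi entropy in \cite{lps}, \cite{py11} and \cite{cels}. Particle approximations of non-linear diffusion have been studied in three main settings.

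In the regime of \emph{moderate interaction}, each particle interacts with a number of others that tends to infinity, so that it sees a consistent estimate of the density. See \cite{oel85}, \cite{oel90}, \cite{jm} and \cite{fp}, and for fast diffusion \cite{cjt} and \cite{cesw}. The recent preprint \cite{full} treats the whole of this regime for $q\geq2$.

In the \emph{hydrodynamic} regime the number of partners stays bounded, and the coefficients of a particle remain random in the limit. For Brownian particles with a pair potential, the non-linearity is then the thermodynamic pressure \cite{var}. As is pointed out in \cite{full}, a power law is in general not to be expected in this regime. On the line one can use the ordering of the particles, as in \cite{fks}.

On a \emph{lattice}, power laws have been obtained in \cite{fis}, \cite{glt}, \cite{bcss}, \cite{gns} and \cite{gh}.

To our knowledge, Theorem~\ref{thm:main} is the first derivation of \eqref{eq:pde} in the hydrodynamic regime from particles moving in continuous space of dimension $m\geq2$.

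The reason for the choice \eqref{eq:sde} is the identity $\nabla_ia_i=\nabla_i\cH$. On the one hand, it shows that the generator is $\sum_i\diver_i(a_i\nabla_i)$, so that the local equilibria are Poisson processes. Generators of this form, with bounded and uniformly elliptic coefficients, are studied in \cite{ggm}. In general they are of non-gradient type, and their diffusion coefficient is given by a variational problem. On the other hand, the identity shows that our drift is the gradient of a translation invariant function. It is a sum of pairs of opposite forces, and so the limit can be computed exactly.

The proof follows the plan of the entropy method of Guo, Papanicolaou and Varadhan \cite{gpv}. The obstacle is that the diffusivities are neither bounded above nor bounded away from zero, and for $q>1$ they have only finitely many moments in equilibrium. We overcome it with an integration by parts formula for leave-one-out differences (Lemma~\ref{lem:ibp}), which gives both the moment bounds and the two-block estimate. The use of a quadratic functional to compare two scales comes from \cite{var}. A multiscale argument for integrability, in a lattice model, appears in \cite{gh}.

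Section~\ref{sec:maxent} recalls the maximum entropy distributions and defines solutions of \eqref{eq:pde}. Section~\ref{sec:est} describes the estimators and their increments. Section~\ref{sec:particles} defines the particle systems and states the main theorem, which is proved in Section~\ref{sec:proof}.

\section{Maximum entropy principles and non-linear diffusion}
\label{sec:maxent}

Let $q>m/(m+2)$ and $q\neq1$. Among densities with mean zero and covariance matrix $I_m$, the entropy $H_q$ has a unique maximizer $U$ \cite{jv}. For $q>1$ it is the \emph{Pearson type II} density
\[
U(x)\propto\left(1-\frac{|x|^2}{2\gamma+m+2}\right)_+^{\gamma},\qquad\gamma=\frac1{q-1},
\]
and for $q<1$ it is the \emph{Student} density
\[
U(x)\propto\left(1+\frac{|x|^2}{\nu-2}\right)^{-(\nu+m)/2},\qquad\nu=\frac2{1-q}-m.
\]
(The relation between $\nu$ and $q$ is that of the revised version \cite{celms} of \cite{cels}.) In both cases $\nabla U^q=-G_q(U)\,xU$. Throughout the paper we write
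\[
\alpha=m(1-q).
\]
It follows that the dilations
\begin{equation}\label{eq:barenblatt}
U_t(x)=\sigma_t^{-m}U(x/\sigma_t),\qquad\sigma_t^{2-\alpha}=1+(2-\alpha)G_q(U)\,t,
\end{equation}
solve \eqref{eq:pde}. These are the \emph{Barenblatt solutions} \cite{vaz}.

\begin{definition}\label{def:solution}
A \emph{solution} of \eqref{eq:pde} on $[0,T]$ with initial density $f$ is a weakly continuous family of probability measures $\mu_t$ with the following properties. For almost all $t$ the measure $\mu_t$ has a density $u_t$, we have $\int_0^TG_q(u_t)\,dt<\infty$, and
\[
\int\phi\,d\mu_t=\int\phi f\,dx+\int_0^t\!\!\int u_s^q\,\Delta\phi\,dx\,ds
\qquad\text{for }\phi\in C_c^\infty(\R^m),\ t\leq T.
\]
\end{definition}

Let $g_r$ be the density of $N_m(0,r^2I_m)$, and let $g_0$ be the unit mass at the origin. Then
\begin{equation}\label{eq:gauss}
\partial_rg_r=r\Delta g_r=-r^{-1}\diver(xg_r).
\end{equation}
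The following uniqueness argument is of a classical type, compare \cite{bc}.

\begin{lemma}\label{lem:unique}
If $f$ is bounded, there is at most one solution.
\end{lemma}

\begin{proof}
For $0<\eps<M$ let $J=\int_\eps^Mrg_r\,dr$. This is an even Schwartz function with $\Delta J=g_M-g_\eps$. If $w_t$ is a solution or a difference of solutions, and $\partial_tw=\Delta P$ is its equation, then
\[
\int J*w_t\,dw_t-\int J*w_0\,dw_0=2\int_0^t\!\!\int P_s\,(g_M-g_\eps)*w_s\,dx\,ds.
\]
Take first $w=\mu$, $P=u^q$ and $M=1$. As $J\geq0$ and $\int J\leq1$, the integral $\iint u^q\,g_\eps*u$ is bounded uniformly in $\eps$. By Fatou's lemma, $u\in L^{q+1}([0,T]\times\R^m)$.

Now take $w=u-v$ and $P=u^q-v^q$ for two solutions. Since $w\in L^{q+1}$ and $P\in L^{(q+1)/q}$, we have $\iint P\,g_\eps*w\to\iint Pw\geq0$ as $\eps\to0$. Also $\iint P\,g_M*w\to0$ as $M\to\infty$. The Fourier transform of $g_r$ is positive, so the left-hand side increases in these limits and is positive unless $w_t=0$. Hence $w_t=0$.
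\end{proof}

\section{Statistical estimation of R\'enyi entropy}
\label{sec:est}

Let $\cX=\{x_1,\ldots,x_N\}\subset\R^m$ with $N\geq k+2$. We ignore the null set of configurations with coincident points or tied distances. Let $\rho_i$ be the distance from $x_i$ to its $k$th nearest neighbour, and let $V_m$ be the volume of the unit ball. The estimator of Leonenko, Pronzato and Savani \cite{lps} is
\[
\hat G_{k,N,q}=\frac1N\sum_{i=1}^N\zeta_i^{1-q},\qquad
\zeta_i=NC_kV_m\rho_i^m,\qquad
C_k=\left[\frac{\Gamma(k)}{\Gamma(k+1-q)}\right]^{\frac1{1-q}}.
\]
We have written $N$ in place of the customary $N-1$. Put $c_N=(NC_kV_m)^{1-q}$, so that $\zeta_i^{1-q}=c_N\rho_i^\alpha$. We treat two cases, named after the Pearson and Student distributions.

\begin{definition}\label{def:H}
Let $\cH(\cX)=\sum_ib_i$, where $b_i=\sum_{j\neq i}b_{ij}$ and the weights $b_{ij}\geq0$ are as follows.

\smallskip\noindent
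\textbf{Case (P):} $q>1$ and $k>q-1$. We put $b_{ij}=c_N\rho_i^\alpha$ if $x_j$ is the $k$th nearest neighbour of $x_i$, and $b_{ij}=0$ otherwise. Thus $\cH=N\hat G_{k,N,q}$.

\smallskip\noindent
\textbf{Case (S):} $\max\{1-1/m,\,m/(m+2)\}<q<1$ and $k=1$. For a unit vector $\omega$, inflate the ball $\cB(x_i+r\omega,r)$, which has $x_i$ on its boundary, until it meets another point of $\cX$. Let $r_i(\omega)\in(0,\infty]$ be its final radius, and let $\Omega_{ij}$ be the set of directions for which it meets $x_j$. We put
\[
b_{ij}=c_N\int_{\Omega_{ij}}r_i(\omega)^\alpha\,d\omega,
\]
where $d\omega$ is the uniform probability measure on the sphere.

\smallskip\noindent
In both cases the \emph{leave-one-out increment} of $x_i$ is $a_i=\cH(\cX)-\cH(\cX\setminus\{x_i\})$, with the same constant $c_N$ in both terms.
\end{definition}

In case (S) we have $0<\alpha<\min\{1,2m/(m+2)\}$, and $r_i$ is the radial function of the Voronoi cell $Z_i$ of $x_i$. For $m=1$, $\cH$ is then a multiple of the sum of the $(1-q)$th powers of the spacings. The ordinary estimator cannot be used for $q<1$, because its increments may be negative.

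We write $e_{ij}=(x_j-x_i)/|x_j-x_i|$. The letters $c$ and $C$ denote positive constants that do not depend on $N$. Dependence on an auxiliary parameter $K$ is shown as $C(K)$.

\subsection{Leave-one-out increments}

\begin{lemma}\label{lem:increments}
In both cases $c\,\zeta_i^{1-q}\leq a_i\leq C\,\zeta_i^{1-q}$. For almost every configuration and all $v_1,\ldots,v_N\in\R^m$,
\begin{equation}\label{eq:forces}
\sum_i\nabla_ia_i\cdot v_i=\alpha\sum_{i\neq j}b_{ij}\,\frac{e_{ij}\cdot(v_j-v_i)}{|x_j-x_i|}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case (P).} Removing $x_i$ deletes the term $b_i$. Since $\alpha<0$, it also lowers $b_j$ whenever $x_i$ is among the $k$ nearest neighbours of $x_j$, and it changes nothing else. Hence $a_i\geq b_i$. There are at most $C$ such indices $j$ \cite[Lemma 8.4]{yukich}. For each of them $\rho_i\leq2\rho_j$, so $b_j\leq Cb_i$. This gives $a_i\leq Cb_i$. Finally $\nabla_ia_i=\nabla_i\cH$, and \eqref{eq:forces} follows by differentiating the terms $c_N|x_j-x_i|^\alpha$.

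\emph{Case (S).} Write $d(y,\cX)$ for the distance from $y$ to $\cX$. For large $M$, the radial function of $Z_i\cap\cB(0,M)$ about $x_i$ is $\min\{r_i(\omega),M+O(1)\}$. For almost every $\omega$ exactly one index has $r_i(\omega)=\infty$, namely the one that maximizes $\omega\cdot x_i$. Since $\alpha<1$, we have $(M+O(1))^\alpha-M^\alpha\to0$. Polar coordinates in each cell and monotone convergence therefore give
\[
\cH(\cX)=\lim_{M\to\infty}\left(c_N'\int_{\cB(0,M)}d(y,\cX)^{\alpha-m}\,dy-c_NM^\alpha\right),
\qquad c_N'=\frac{\alpha c_N}{mV_m}.
\]
Consequently
\begin{equation}\label{eq:aS}
a_i=c_N'\int_{\R^m}\Big(|y-x_i|^{\alpha-m}-d(y,\cX\setminus\{x_i\})^{\alpha-m}\Big)_+dy.
\end{equation}
The ball $\cB_i=\cB(x_i,\rho_i/4)$ contributes at least $c\rho_i^\alpha$ to the integral. If we replace $\cX\setminus\{x_i\}$ by the nearest neighbour of $x_i$ alone, the integral increases to $C\rho_i^\alpha$, where $C<\infty$ because $0<\alpha<1$. This proves the bounds, and shows by induction on the number of points that $\cH$ is finite.

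Now differentiate \eqref{eq:aS} in $x_i$, holding the ball $\cB_i$ fixed. The integral over $\cB_i$ has zero gradient, by symmetry. Outside $\cB_i$ we may differentiate under the integral sign, and the divergence theorem gives
\begin{align*}
\nabla_ia_i&=-c_N'\int_{Z_i\setminus\cB_i}\nabla_y|y-x_i|^{\alpha-m}\,dy\\
&=-c_N'\sum_{j\neq i}e_{ij}\int_{Z_i\cap Z_j}|y-x_i|^{\alpha-m}\,dS(y).
\end{align*}
There is no term at infinity, as $\alpha<1$. On the facet $Z_i\cap Z_j$ we have $|y-x_i|=|y-x_j|$ and $d\omega=(2mV_m)^{-1}|x_j-x_i|\,|y-x_i|^{-m}\,dS$. Hence $b_{ij}=b_{ji}$ and $\nabla_ia_i=-2\alpha\sum_jb_{ij}e_{ij}/|x_j-x_i|$, which implies \eqref{eq:forces}. For later use, the first line of the display also gives
\begin{equation}\label{eq:gradS}
|\nabla_ia_i|\leq Cc_N\rho_i^{\alpha-1}.
\end{equation}
\end{proof}

\subsection{Poisson means}

The quantities $\zeta_i$, $a_i$ and $b_{ij}$ are functions, not otherwise depending on $N$, of the rescaled configuration $N^{1/m}(\cX-x_i)$. So is the matrix
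\[
\Sigma_i=a_iI_m+\alpha\sum_{j\neq i}b_{ij}\,e_{ij}e_{ij}'.
\]
We localize them by the cone argument of \cite{py01}. Cover $\R^m$ by finitely many closed cones with apex $0$ and non-empty interior, in each of which all angles are at most $\pi/3$. Call $x_i$ \emph{$R$-regular} if, in the rescaled configuration, no other point lies within distance $1/R$ of $0$, and every cone contains at least $k+1$ other points within distance $R$.

Let $\E_\lambda$ denote expectation when the rescaled configuration is a Poisson process of intensity $\lambda>0$ together with the origin. The origin is given the index $0$.

\begin{lemma}\label{lem:poisson}
If $x_i$ is $R$-regular, then $\zeta_i^{1-q}$, $a_i$ and the $b_{ij}$ are determined by the points within rescaled distance $3R$. Moreover $b_{ij}=0$ beyond that distance, and $a_i+b_i\leq C(R)$. Under $\E_\lambda$ the origin is almost surely $R$-regular for all large $R$, and
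\[
\E_\lambda\zeta_0^{1-q}=\E_\lambda b_0=\lambda^{q-1},\qquad
\E_\lambda a_0=q\lambda^{q-1},\qquad
\E_\lambda\Sigma_0=\lambda^{q-1}I_m.
\]
\end{lemma}

\begin{proof}
A location $z$ with $|z|>R$ is closer to $k+1$ points of its cone than to $0$. So $0$ is not among its $k$ nearest points, and $z$ is outside the Voronoi cell of $0$. A location with $|z|\leq R$ has at least $k$ points, other than $0$ and itself, within distance $2R$. This proves locality. The bound follows from $1/R\leq N^{1/m}\rho_i\leq R$ and, in case (S), from $N^{1/m}r_i\leq R$. Eventual regularity is clear.

Under $\E_\lambda$, the volume of the ball that reaches the $j$th neighbour has the Gamma distribution with shape $j$ and rate $\lambda$. The volume of each one-sided ball is exponential with rate $\lambda$. This gives the first formula.

In case (P), let $b_0^+$ be defined like $b_0$, with the same constant but with the $(k+1)$th neighbour. Then $\E_\lambda b_0^+=\lambda^{q-1}(k+1-q)/k$. Each point has exactly $k$ neighbours whose removal changes its term, and each such removal changes $b$ to $b^+$. By the Mecke formula and translation invariance,
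\[
\E_\lambda a_0=\E_\lambda b_0+k\,\E_\lambda(b_0-b_0^+)=q\lambda^{q-1}.
\]
In case (S), the distance $d$ from any fixed location $y$ to the Poisson process has the law of the first neighbour distance. We insert this in \eqref{eq:aS} and use
\[
\int(|y|^{\alpha-m}-d^{\alpha-m})_+\,dy=\frac{q}{1-q}V_md^\alpha
\]
to obtain $\E_\lambda a_0=q\lambda^{q-1}$ again. The last formula follows from rotation invariance, because $q+\alpha/m=1$.
\end{proof}

\section{Particle systems}
\label{sec:particles}

The drift in \eqref{eq:sde} is discontinuous, and it is singular at collisions. We therefore define the process by its Dirichlet form
\[
\cE(\Psi,\Psi)=\int_{\R^{mN}}\sum_ia_i|\nabla_i\Psi|^2\,d\mathbf x,\qquad\Psi\in C_c^\infty(\R^{mN}).
\]
By Lemma~\ref{lem:increments}, both $a_i$ and $1/a_i$ are locally integrable. In case (P) this uses $k>q-1$. Convergence in energy thus implies convergence of the gradients in $L^1_{\rm loc}$. Hence the form is closable in $L^2(\R^{mN})$, and the domain of its closure lies in $W^{1,1}_{\rm loc}$.

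The closure is a regular and strongly local Dirichlet form. Every such form is that of a symmetric diffusion, defined up to a possible explosion time, whose law is unique for each absolutely continuous initial distribution \cite{fot}. This diffusion $\mathbf X(t)=(X_1(t),\ldots,X_N(t))$ is what we mean by the system \eqref{eq:sde}. Its empirical measure is $\mu^N_t=\frac1N\sum_i\delta_{X_i(t)}$.

\begin{theorem}\label{thm:main}
Let $m\geq1$, and let $q$ and $k$ be fixed as in case (P) or case (S). Let $X_1(0),\ldots,X_N(0)$ be independent with a bounded density $f$ that has a finite second moment. Then the system does not explode, and the following statements hold for every $T>0$.
\begin{enumerate}
\item Equation \eqref{eq:pde} has a unique solution $\mu_t=u_t\,dx$ with initial density $f$. As $N\to\infty$, $\mu_t^N\to\mu_t$ weakly, uniformly in $t\leq T$, in probability.
\item The nearest neighbour estimator is consistent along the flow:
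\[
\E\int_0^T\left|\hat G_{k,N,q}(\mathbf X(t))-G_q(u_t)\right|dt\to0\quad\text{as }N\to\infty.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:maxent}
Under the assumptions of Theorem~\ref{thm:main}, if $f=U$ then the limit is the Barenblatt solution \eqref{eq:barenblatt}. For any admissible $f$ and any bounded continuous $\phi$,
\[
\lim_{t\to\infty}\lim_{N\to\infty}\frac1N\sum_{i=1}^N\phi\big(X_i(t)/\sigma_t\big)=\int\phi\,U\,dx,
\]
where the inner limit is in probability. The profiles $U$ obtained are the Pearson type II densities with $\gamma>0$ and the Student densities with $\nu>\max\{2,m\}$.
\end{corollary}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:unique}. The usual $L^1$ solution of \eqref{eq:pde} satisfies Definition~\ref{def:solution}. Indeed, $G_q(u_t)$ is integrable in time by the smoothing estimate $\|u_t\|_\infty\leq Ct^{-m/(2-\alpha)}$ when $q>1$, and by propagation of the second moment when $q<1$. For $q>(m-2)_+/m$, this solution approaches the Barenblatt solution of the same mass in $L^1$ as $t\to\infty$ \cite{vaz03}.
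\end{proof}

\begin{remark}
By Lemma~\ref{lem:poisson}, the noise contributes $q\Delta u^q$ to the limit and the drift contributes $(1-q)\Delta u^q$. Both are therefore needed. The condition $k>q-1$, or $k>1/\gamma$, is the one under which the Pearson test statistic of \cite{cels} is defined. Without it, the Poisson mean of $\rho_0^\alpha$ is infinite.
\end{remark}

\begin{remark}
In case (S), the condition $q>1-1/m$ makes the integral \eqref{eq:aS} finite for points on the convex hull. We obtain no result for $q\leq\max\{1-1/m,m/(m+2)\}$, and the proof gives no rate of convergence.
\end{remark}

\section{Proof of the main theorem}
\label{sec:proof}

\subsection{Moment bounds}

In this subsection $F\in W^{1,1}_{\rm loc}(\R^{mN})$ is any probability density, and $\E$ is expectation under $F$. We put $s_i=\nabla_iF/F$ and
\[
I(F)=\E\,\frac1N\sum_ia_i|s_i|^2,\qquad
S=\frac1N\sum_i|x_i|^2,\qquad
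A_r=\frac1N\sum_i(a_i+b_i)^r.
\]

A \emph{field of range $\ell$} is a function $\theta(y)=\theta(y,\cX)$ of the translated set $\cX-y$ with three properties: it depends only on the points in $\cB(0,\ell)$, it vanishes when there are none, and it is Lipschitz in the positions for each number of points. We write
\[
D_i\theta(y)=\theta(y,\cX)-\theta(y,\cX\setminus\{x_i\}),\qquad w_i=\int|D_i\theta(y)|\,dy.
\]

\begin{lemma}\label{lem:ibp}
Let $\theta$ and $\Phi$ be fields of range $\ell$, and let $0\leq\eps<\delta$. Then
\[
\E\int\theta\,(g_\eps-g_\delta)*\Phi\,dy\leq
C\,\E\sum_iw_i\left(\delta\|\Phi\|_\infty|s_i|+\ell\min\Big\{1,\frac{\ell^m}{\eps^m}\Big\}\sup_y|\nabla_i\Phi(y)|\right),
\]
where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. Put $\kappa(z)=\int_\eps^\delta zg_r(z)\,dr/r$. By \eqref{eq:gauss}, $\diver\kappa=g_\eps-g_\delta$. Also $\int|\kappa|\leq C\delta$ and $|\kappa(z)|\leq C|z|\max\{|z|,\eps\}^{-m}$. Let
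\[
\psi=\kappa*\Phi,\qquad Y_i=\int D_i\theta(y)\,\psi(y)\,dy.
\]
The vector $Y_i$ is a bounded Lipschitz function of the configuration. We have $\nabla_iD_i\theta=\nabla_i\theta$, and $\sum_i\nabla_i\theta=-\nabla_y\theta$ by translation invariance. Therefore
\[
\sum_i\diver_iY_i=\int\theta\,\diver_y\psi\,dy+\sum_i\int D_i\theta\,\diver_i\psi\,dy.
\]
Both $Y_iF$ and $\diver_i(Y_iF)$ are integrable, so $\E\diver_iY_i=-\E\,Y_i\cdot s_i$. Here $|Y_i|\leq C\delta\|\Phi\|_\infty w_i$. Finally, $D_i\theta$ and $\nabla_i\Phi$ vanish outside $\cB(x_i,\ell)$. Thus on the support of $D_i\theta$,
\[
|\diver_i\psi|\leq\sup_y|\nabla_i\Phi(y)|\int_{\cB(0,2\ell)}|\kappa|\,dz,
\]
and the last integral is at most $C\ell\min\{1,\ell^m/\eps^m\}$.
\end{proof}

The point of the lemma is that $s_i$ enters only where $D_i\theta\neq0$. By choosing $\theta$ we can avoid the particles whose diffusivity is small.

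\begin{lemma}\label{lem:momentP}
In case (P) there are $r>1$ and $\vartheta<1$ such that, for every $F$,
\[
\E A_r\leq C\,(1+I(F)),\qquad\E A_1\leq C\,(1+I(F))^\vartheta.
\]
\end{lemma}

\begin{proof}
Let $P(\ell)=\E\frac1N\#\{i:\rho_i\leq\ell\}$. Fix $\ell>0$ and a large number $K$, and put $\tau=N\ell^m$. If $\rho_i\leq4\ell$ then $a_i\geq c\tau^{1-q}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Z}
Z:=\E\,\frac1N\sum_i|s_i|\one\{\rho_i\leq4\ell\}\leq C\,\tau^{(q-1)/2}I(F)^{1/2}P(4\ell)^{1/2}.
\end{equation}
Take any grid of cubes $Q$ of diameter $\ell$. Let $n_Q$ be the number of points in $Q$, and let
\[
W=\frac1N\sum_Qn_Q\min\{n_Q,K\}^k\,\one\{n_Q>k\}\leq K^k.
\]

\emph{Step 1: crowded cubes are rare.} We claim that
\begin{equation}\label{eq:W}
\E W\leq C\,P(4\ell)+C(K)\,\tau^{1/m}Z,
\end{equation}
where the first constant does not depend on $K$. Let
\[
n(y)=\sum_j\min\Big\{1,\Big(2-\frac{|y-x_j|}\ell\Big)_+\Big\},\qquad
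\theta=(n-k)_+,\qquad\Phi=\min\{\theta,K\}^k.
\]
Both $\theta$ and $\Phi$ are fields of range $2\ell$. Since $n\geq n_Q$ on $Q$, we have $\int\theta\Phi\geq c\tau W$. If $n(y)>k$, then every point within $2\ell$ of $y$ has $\rho_i\leq4\ell$. Hence
\[
w_i\leq C\ell^m\one\{\rho_i\leq4\ell\},\qquad
\int\theta\leq C\ell^m\#\{i:\rho_i\leq4\ell\},\qquad
\int\Phi\leq CK^{k-1}\tau.
\]
Choose $\delta^m=K^{k-1}\tau$, so that $g_\delta*\Phi\leq C$.

Let $Q_i$ be a most populated cube among those that meet $\cB(x_i,4\ell)$, and put $v_i=\min\{n_{Q_i},K\}$. Then $\ell\,|\nabla_i\Phi|\leq Cv_i^{k-1}$. Lemma~\ref{lem:ibp} with $\eps=0$, divided by $\tau$, gives
\begin{equation}\label{eq:W2}
\E W\leq C\,P(4\ell)+C(K)\,\tau^{1/m}Z+C\,\E\,\frac1N\sum_iv_i^{k-1}\one\{\rho_i\leq4\ell\}.
\end{equation}
The points with $Q_i=Q$ lie in at most $C$ cubes, each of which holds at most $n_Q$ points. So there are at most $Cn_Q$ of them. For any $M\geq k$ we have $v_i^{k-1}\leq M^{k-1}+M^{-1}v_i^k\one\{n_{Q_i}>k\}$. The last term of \eqref{eq:W2} is therefore at most $CM^{k-1}P(4\ell)+CM^{-1}\E W$. We choose $M$ large, independently of $K$, and obtain \eqref{eq:W}.

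\emph{Step 2: the other cubes are nearly uniformly filled.} Put $\ell'=K^{-1/m}\ell$. Let $n'_Q$ be the number of points of $Q$ that have at least $k$ other points of $Q$ within distance $\ell'$. For large $K$, a uniformly translated grid leaves a given ball of radius $\ell'$ uncut with probability at least $1/2$. So we may choose the grid such that
\[
P(\ell')\leq\frac2N\,\E\sum_Qn_Q'.
\]
If $n_Q\leq k$ then $n'_Q=0$. If $n_Q>K$ we use $n_Q'\leq n_Q$.

For $k<n\leq K$, fix the set $\mathcal I$ of the $n$ indices in $Q$, and fix the positions of the other points outside $Q$. Let $\bar F$ be the average of $F$ over the cube $Q^{\mathcal I}$. The $L^1$ Poincar\'e inequality gives
\[
\int_{Q^{\mathcal I}}|F-\bar F|\leq C(K)\,\ell\int_{Q^{\mathcal I}}\sum_{i\in\mathcal I}|\nabla_iF|.
\]
The average of $n_Q'$ over $Q^{\mathcal I}$ is at most $Cn(n/K)^k$, and $n_Q'\leq K$. Every $i\in\mathcal I$ has $\rho_i\leq\ell$. Integrating over the other points and summing over $\mathcal I$ and $Q$, we get
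\begin{equation}\label{eq:poincare}
P(\ell')\leq CK^{-k}\,\E W+C(K)\,\ell Z.
\end{equation}

\emph{Step 3: iteration.} Combine \eqref{eq:Z}, \eqref{eq:W} and \eqref{eq:poincare}, using $\ell\leq\tau^{1/m}$ and Young's inequality. This gives
\[
P(K^{-1/m}\ell)\leq CK^{-k}P(4\ell)+C(K)\,\tau^{q-1+2/m}I(F).
\]
Put $\bar P(\tau)=P((\tau/N)^{1/m})$ and $K_1=4^mK$. Fix $p$ with $q-1<p<\min\{k,q-1+2/m\}$. For a sufficiently large fixed $K$ we then have
\[
\bar P(\tau/K_1)\leq\tfrac12K_1^{-p}\bar P(\tau)+C\tau^pI(F),\qquad0<\tau\leq1.
\]
By induction, $K_1^{jp}\bar P(K_1^{-j})\leq C(1+I(F))$ for all $j\geq0$. So $\bar P(\tau)\leq\min\{1,C(1+I(F))\tau^p\}$ for all $\tau>0$. Integration gives
\[
\E\,\frac1N\sum_i\zeta_i^{-p'}\leq C(p')\,(1+I(F))^{p'/p},\qquad0<p'<p.
\]
Since $a_i+b_i\leq C\zeta_i^{1-q}$, the lemma follows with $\vartheta=(q-1)/p$ and any $r\in(1,1/\vartheta)$.
\end{proof}

In case (S) there is a deterministic bound. It plays the part of the subadditivity estimates of \cite{py11} and \cite{cels}.

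\begin{lemma}\label{lem:momentS}
In case (S) there is $r>1$ with $r\alpha<1$ such that $A_r\leq CS^{r\alpha/2}$. In particular $A_1\leq CS^{\alpha/2}$.
\end{lemma}

\begin{proof}
Choose $r>1$ with $\beta=r\alpha<\min\{1,2m/(m+2)\}$. For $i\geq2$, let $d_i$ be the distance from $x_i$ to $\{x_1,\ldots,x_{i-1}\}$. The point $x_1$ and the points with $d_i>\ell$ are at mutual distances greater than $\ell$. By comparing volumes, any $n\geq2$ such points satisfy $\sum|x|^2\geq c\ell^2n^{1+2/m}$. Hence the proportion of indices with $N^{1/m}d_i>\tau$ is at most $C(S/\tau^2)^{m/(m+2)}$, and
\[
\frac1N\sum_{i\geq2}(N^{1/m}d_i)^\beta\leq CS^{\beta/2}.
\]
This bounds $\frac1N\sum a_i^r$, because $\rho_i\leq d_i$ for $i\geq2$ and $\rho_1\leq d_2$.

By Jensen's inequality, $\sum b_i^r\leq CN^{\beta/m}\sum_i\int r_i^\beta\one\{r_i<\infty\}\,d\omega$. The last sum is the functional of case (S) with exponent $\beta$ and constant one. The proof of Lemma~\ref{lem:increments} applies to any exponent in $(0,1)$ and to any number of points. Inserting the points one at a time, we see that this sum is at most $C\sum_{i\geq2}d_i^\beta$.
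\end{proof}

\subsection{Entropy production}

We return to the particle system. Let $F_t$ be the density of $\mathbf X(t)$, so that $F_0=f^{\otimes N}$. For a smooth function $\Psi$ that is symmetric in $x_1,\ldots,x_N$, put
\begin{equation}\label{eq:generator}
\cL\Psi=\sum_ia_i\Delta_i\Psi+\alpha\sum_{i\neq j}b_{ij}\,\frac{e_{ij}\cdot(\nabla_j\Psi-\nabla_i\Psi)}{|x_j-x_i|}.
\end{equation}
The quotients are locally bounded by symmetry, so $\cL\Psi$ is locally integrable.

\begin{lemma}\label{lem:dynamics}
The system does not explode. For $\Psi$ as above, $\Psi(\mathbf X(t))-\int_0^t\cL\Psi\,ds$ is a continuous local martingale with quadratic variation $2\int_0^t\sum_ia_i|\nabla_i\Psi|^2ds$. There is $r>1$ such that, for all $t\leq T$ and all stopping times $T'\leq T$,
\begin{equation}\label{eq:apriori}
H_1(F_t)\geq-CN,\qquad\E S(T')\leq C,\qquad\int_0^T\big(I(F_t)+\E A_r(t)\big)\,dt\leq C.
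\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\Psi$ has compact support. We claim that $\cE(\Psi,v)=-\int v\,\cL\Psi$ for $v\in C_c^\infty$. In case (S), $a_i$ is continuous in $x_i$ and is locally Lipschitz away from the other points. Its gradient is locally integrable by \eqref{eq:gradS}. So we may integrate by parts and use \eqref{eq:forces}. In case (P), replace $\rho_i^\alpha$ by the Lipschitz function $\max\{\rho_i,\eps\}^\alpha$ in the definition of $\cH$. The identity then holds for the modified increments, with weights $b_{ij}\one\{\rho_i>\eps\}$. We let $\eps\to0$, all terms being dominated by a multiple of $\cH$.

By bounded approximation, the identity extends to all bounded $v$ in the domain of $\cE$. In particular it holds for the images of bounded integrable functions under the semigroup. Since $F_0$ is bounded, the Markov property now gives the martingale assertion for $\Psi$, where $\Psi=0$ after explosion. Applying it to $\Psi^2$ gives the quadratic variation. Once explosion is excluded, general $\Psi$ follow by localization.

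For $0<\beta<1$ let $h_\beta(z)=(z+\beta)\log(1+z/\beta)-z$. Its derivative is Lipschitz on $[0,\infty)$ and vanishes at $0$, so the chain rule for the semigroup gives
\begin{equation}\label{eq:energy}
\int_0^T\!\!\int\sum_ia_i\frac{|\nabla_iF_t|^2}{F_t+\beta}
=\int h_\beta(F_0)-\int h_\beta(F_T)\leq C(N)+\log\frac1\beta.
\end{equation}
For $R\geq2$ let $\chi_R(\mathbf x)=\chi(|\mathbf x|^2/R^2)$ be a smooth cutoff, equal to one for $|\mathbf x|\leq R$ and to zero for $|\mathbf x|\geq2R$. By \eqref{eq:generator},
\begin{equation}\label{eq:loss}
\left|\int\chi_R\,(F_T-F_0)\right|\leq\frac{C(N)}{R^2}\int_0^T\!\!\int_{|\mathbf x|\leq2R}A_1F_t.
\end{equation}
In case (S), the double integral is $O(R^\alpha)$ by Lemma~\ref{lem:momentS}. In case (P), apply Lemma~\ref{lem:momentP} to a multiple of $\tilde F=(\sqrt{F_t+\beta}-\sqrt\beta)^2$. This gives $\int A_1\tilde F\leq C\int\tilde F+C\int\sum_ia_i|\nabla_i\tilde F|^2/\tilde F$. We have
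\[
\tilde F\leq F_t\leq2\tilde F+2\beta,\qquad\frac{|\nabla_i\tilde F|^2}{\tilde F}=\frac{|\nabla_iF_t|^2}{F_t+\beta}.
\]
By homogeneity, $\int_{|\mathbf x|\leq2R}A_1\leq C(N)R^{mN}$. With $\beta=R^{-mN}$, \eqref{eq:energy} shows that the double integral in \eqref{eq:loss} is $O(\log R)$.

In both cases, \eqref{eq:loss} now shows that $\int F_T=1$, so there is no explosion. It also shows that $F_T$ has a finite first moment, and hence that $H_1(F_T)<\infty$. Let $\beta\to0$ in \eqref{eq:energy}. The terms in $\log\beta$ cancel because the masses are equal, and we obtain
\[
N\int_0^TI(F_t)\,dt=H_1(F_T)-H_1(F_0)<\infty.
\]
The same identity holds at any earlier time, which gives the first bound in \eqref{eq:apriori}. Comparison with a Gaussian density gives $H_1(F_T)\leq N(C+\E S(T))$. Since $|\cL S|\leq CA_1$, localization and Fatou's lemma give the second of the inequalities
\[
\int_0^TI(F_t)\,dt\leq C+\E S(T),\qquad\E S(T')\leq C+C\,\E\int_0^{T'}A_1\,dt.
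\]
In case (P) we have $\E A_1\leq C(1+I(F_t))^\vartheta$ with $\vartheta<1$. So the finite number $\int_0^TI(F_t)\,dt$ is bounded independently of $N$. In case (S) we have $A_1\leq C(1+S)$, and we apply Gronwall's lemma to the process stopped on leaving a ball. The remaining bounds follow from Lemmas~\ref{lem:momentP} and~\ref{lem:momentS}.
\end{proof}

\subsection{Local equilibrium}

By Lemma~\ref{lem:unique}, it suffices to show that every subsequence has a further subsequence along which the theorem holds. We therefore pass to subsequences freely.

Let $\eta_{t,x}=N^{1/m}(\cX(t)-x)$ be the configuration seen from $x$. An \emph{observable} is a bounded measurable function $\Theta(\eta)$ that depends only on the points in some bounded set, and vanishes when there are none. We identify it with the random function $(t,x)\mapsto\Theta(\eta_{t,x})$. Let $\bar\Theta(\lambda)$ be its mean under a Poisson process of intensity $\lambda$. Then $\bar\Theta$ is Lipschitz and $\bar\Theta(0)=0$. We write
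\[
u^\delta=g_\delta*\mu_t^N,\qquad\eps=LN^{-1/m},\qquad\|v\|=\E\int_0^T\!\!\int_{\R^m}|v|\,dx\,dt.
\]
The symbol $\limsup_{L,N}$ means that first $N\to\infty$ and then $L\to\infty$.

\begin{lemma}\label{lem:oneblock}
Along a subsequence, every observable satisfies
\[
\limsup_{L,N}\|g_\eps*\Theta-\bar\Theta(u^\eps)\|=0.
\]
Moreover $e(M):=\limsup_{L,N}\|(u^\eps-M)_++\min\{u^\eps,1/M\}\|$ tends to zero as $M\to\infty$.
\end{lemma}

\begin{proof}
By the bound on $\E S$, the region $|x|>R$ contributes at most $C/R^2+o(1)$ to each of these norms. So it is enough to integrate over a fixed ball $\cB$ of integer radius. This also disposes of the term $\min\{u^\eps,1/M\}$. Let $\pi_N$ be the law of $\eta_{t,x}$ when $(t,x)$ is uniformly distributed on $[0,T]\times\cB$.

\emph{Compactness.} Take a probability density $g$ that equals a constant $\lambda_0$ on a neighbourhood of $\cB$ and satisfies $-\log g\leq C(1+|x|^2)$. By \eqref{eq:apriori}, the relative entropy of $F_t$ with respect to $g^{\otimes N}$ is at most $CN$. A Poisson process of intensity $Ng$ has exactly $N$ points with probability at least $c/\sqrt N$. So the relative entropy of $\cX(t)$ with respect to this process is also at most $CN$.

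The restrictions of a Poisson process to disjoint cubes are independent, so relative entropy is superadditive over a grid. Average over the translates of the grid and over $t$, and use convexity. We find that, for each cube $Q$, the restriction of $\pi_N$ to $Q$ has relative entropy at most $C|Q|$ with respect to the Poisson process of intensity $\lambda_0$, once $N$ is large.

The densities of these restrictions are thus uniformly integrable. By the Dunford--Pettis theorem and a diagonal argument, there is a point process law $\pi$ such that $\int\Xi\,d\pi_N\to\int\Xi\,d\pi$ along a subsequence, for all bounded measurable local functions $\Xi$. By the entropy inequality, the same holds for local functions with $|\Xi|\leq C(1+\eta(Q))$, where $\eta(Q)$ is the number of points in $Q$. The law $\pi$ has finite intensity, and is locally absolutely continuous with respect to the Poisson law. It is stationary, because a fixed shift of $\eta$ moves $x$ by $O(N^{-1/m})$.

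\emph{Identification of $\pi$.} Let $Q$ be an open cube and let $n\geq k+1$. Let $\Psi$ be smooth, with compact support in the set of $n$-tuples of distinct points of $Q$. Put
\[
\Xi(\eta)=\one\{\eta(Q)=n\}\sum\nabla_1\Psi(y_1,\ldots,y_n),
\]
where the sum is over the orderings of the points in $Q$. On the support of a term, the particle at $y_1$ has $a_i\geq c$. In case (P) this is because it has $k$ neighbours in $Q$. In case (S) it is because it stays away from $\partial Q$ and from the other points of $Q$. Integration by parts in the position of this particle gives
\[
|\E\,\Xi(\eta_{t,x})|\leq CN^{-1/m}\,\E\sum_i\one\{N^{1/m}(X_i-x)\in Q\}\sqrt{a_i}\,|s_i|.
\]
Integrating over $x$ and $t$ and using \eqref{eq:apriori}, we get $\int\Xi\,d\pi=0$.

Thus under $\pi$, on the event $\eta(Q)=n$, the symmetric density of the $n$ points has zero gradient off the diagonals. If $m\geq2$, the complement of the diagonals is connected. If $m=1$, its components are permuted transitively by relabelling the points. So the density is constant: given $\eta(Q)=n\geq k+1$, the points are independent and uniform in $Q$.

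Now let $Q$ increase to $\R^m$. By the ergodic theorem, $\eta(Q)/|Q|$ converges in $L^1(\pi)$ to a random variable $\Lambda$. A stationary point process is almost surely empty or infinite, so $\pi(1\leq\eta(Q)\leq k)\to0$. The Poisson limit of the binomial distribution now shows that, given $\Lambda$, the process $\eta$ is Poisson with intensity $\Lambda$.

\emph{Conclusion.} In terms of $\eta=\eta_{t,x}$,
\[
g_\eps*\Theta=\int g_L(z)\,\Theta(\eta-z)\,dz,\qquad u^\eps=\sum_{y\in\eta}g_L(y).
\]
Truncating $g_L$ at a large radius makes these functions local, with an $L^1$ error that is small uniformly in $N$. So we may replace $\pi_N$ by $\pi$ as $N\to\infty$. Under $\pi$, the two functions converge in $L^1$ to $\bar\Theta(\Lambda)$ and $\Lambda$ as $L\to\infty$. Since $\Lambda$ is integrable, both assertions follow.
\end{proof}

Next we show that the density does not oscillate between the microscopic and macroscopic scales.

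\begin{lemma}\label{lem:twoblock}
Along the same subsequence, $\lim_{\delta\to0}\limsup_{L,N}\|u^\eps-u^\delta\|=0$.
\end{lemma}

\begin{proof}
Let $d(y)$ be the distance from $y$ to the $(k+1)$th nearest particle in case (P), and to the nearest particle in case (S). Put $\theta(y)=(1-N^{1/m}d(y))_+$. This is both an observable and a field of range $N^{-1/m}$. It satisfies $|\nabla_i\theta|\leq N^{1/m}$ and $\int\theta\leq V_m$. Its Poisson mean $\bar\theta$ has a continuous positive derivative on $(0,\infty)$.

In case (P), $D_i\theta$ vanishes unless $\rho_i\leq2N^{-1/m}$. In case (S), $|D_i\theta|\leq\min\{1,N^{1/m}\rho_i\}$. By Lemma~\ref{lem:increments}, in both cases
\[
w_i\leq\frac CN\min\{1,\sqrt{a_i}\}.
\]
Apply Lemma~\ref{lem:ibp} to $F_t$ with $\Phi=\theta$ and with the scales $\eps<\delta_0$. The Fourier transform of $g_\eps-g_{\delta_0}$ takes values in $[0,1]$, and so dominates its own square. By Plancherel's theorem and \eqref{eq:apriori},
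\begin{equation}\label{eq:L2}
\E\int_0^T\!\!\int|g_\eps*\theta-g_{\delta_0}*\theta|^2\,dx\,dt\leq C\,(\delta_0+L^{-m}).
\end{equation}

For $M>1$ there is a Lipschitz function $h$ on $[0,1]$, vanishing near $0$, such that $h(\bar\theta(\lambda))=(\min\{\lambda,M\}-1/M)_+$. Lemma~\ref{lem:oneblock} gives $\limsup_{L,N}\|u^\eps-h(g_\eps*\theta)\|\leq e(M)$. Put $v=h(g_{\delta_0}*\theta)$. Since $\int\theta\leq V_m$, both $v$ and $h(g_\eps*\theta)$ vanish outside sets of measure $C(M)$. Hence \eqref{eq:L2} implies
\[
\limsup_{L,N}\|u^\eps-v\|\leq e(M)+C(M)\sqrt{\delta_0}.
\]
Also $\int|\nabla v|\,dx\leq C(M)/\delta_0$. Therefore
\[
\limsup_{L,N}\|u^\eps-g_\delta*u^\eps\|\leq2e(M)+C(M)\big(\sqrt{\delta_0}+\delta/\delta_0\big).
\]
Finally $\|g_\delta*u^\eps-u^\delta\|\to0$ as $N\to\infty$. Let $\delta\to0$, then $\delta_0\to0$, and then $M\to\infty$.
\end{proof}

Let $\xi_i$ be one of the three scores $1$, $\zeta_i^{1-q}$ and $\Sigma_i$, the last taken entry by entry. Let $\Theta(\eta)$ be the sum of the scores of the $R$-regular points of $\eta$ in $[0,1)^m$. Regular points are $1/R$ apart, so $\Theta$ is an observable by Lemma~\ref{lem:poisson}. By the Mecke formula, its Poisson mean is
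\[
\bar\xi_R(\lambda)=\lambda\,\E_\lambda\big[\xi_0\one\{0\text{ is $R$-regular}\}\big].
\]
As $R\to\infty$, this mean tends to $\lambda$, $\lambda^q$ and $\lambda^qI_m$ respectively. The first two limits are monotone, and the third is dominated by $C\lambda^q$.

Let $\psi$ be bounded and uniformly continuous. For fixed $L$, the integral $\int\psi\,g_\eps*\Theta\,dx$ differs from $\frac1N\sum_{i\text{ regular}}\psi(X_i)\xi_i$ by an amount that tends to zero uniformly. So Lemmas~\ref{lem:oneblock} and~\ref{lem:twoblock} give
\begin{equation}\label{eq:replacement}
\lim_{\delta\to0}\limsup_{N\to\infty}\E\int_0^T\bigg|\frac1N\sum_{i\text{ $R$-regular}}\psi(X_i)\,\xi_i-\int\psi\,\bar\xi_R(g_\delta*\mu_t^N)\,dx\bigg|\,dt=0.
\end{equation}

\subsection{Convergence}

\noindent{\sl Proof of Theorem~\ref{thm:main}.}
Let $\phi\in C_c^\infty(\R^m)$, and apply Lemma~\ref{lem:dynamics} to $\Psi=\frac1N\sum_i\phi(x_i)$. We get
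\begin{equation}\label{eq:ito}
\int\phi\,d\mu_t^N=\int\phi\,d\mu_0^N+\int_0^t\cL\Psi\,ds+\mathcal M_t,
\qquad\E\sup_{t\leq T}\mathcal M_t^2\leq\frac CN.
\end{equation}
Since $|\cL\Psi|^r\leq CA_r$, the time integral has a H\"older norm that is bounded in probability. The bound for stopping times in \eqref{eq:apriori} gives $\Prob(\sup_{t\leq T}S(t)>M)\leq C/M$. Hence the laws of $\mu^N$ are tight in the space of continuous paths of probability measures. Pass to a subsequence along which $\mu^N$ converges in distribution to some $\mu$. By the law of large numbers, $\mu_0=f\,dx$.

The map $\mu_t\mapsto g_\delta*\mu_t$ is continuous into $L^1(\R^m)$. By Lemma~\ref{lem:twoblock}, $g_\delta*\mu$ is therefore Cauchy in the norm $\|\cdot\|$ as $\delta\to0$. Its limit $u$ is almost surely a density of $\mu_t$ for almost every $t$. In the second term of \eqref{eq:replacement} we may thus let $N\to\infty$, jointly in distribution with $\mu^N$, and then let $\delta\to0$. The limit is $\int\psi\,\bar\xi_R(u_t)\,dx$. We use this for each of the three scores.

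With $\xi=1$ and $\psi=1$, the expected time integral of the proportion of regular particles tends to $\E\iint\bar\xi_R(u)$. This increases to $T$ as $R\to\infty$. By H\"older's inequality and the bound on $A_r$ in \eqref{eq:apriori},
\begin{equation}\label{eq:irregular}
e'(R):=\limsup_{N\to\infty}\E\int_0^T\frac1N\sum_{i\text{ not $R$-regular}}(a_i+b_i)\,dt\longrightarrow0\quad\text{as }R\to\infty.
\end{equation}

With $\xi=\zeta^{1-q}$ and $\psi=1$, \eqref{eq:apriori} and monotone convergence give $\E\int_0^TG_q(u_t)\,dt\leq C$.

Now take $\xi=\Sigma$. If $X_i$ is $R$-regular and $b_{ij}>0$, then $|X_j-X_i|\leq3RN^{-1/m}$. Taylor's formula in \eqref{eq:generator} gives
\[
\bigg|\cL\Psi-\frac1N\sum_{i\text{ regular}}\tr\big(\Sigma_i\nabla^2\phi(X_i)\big)\bigg|
\leq\frac{C(R)}{N^{1/m}}+\frac CN\sum_{i\text{ not regular}}(a_i+b_i).
\]
Inserting this and \eqref{eq:replacement} in \eqref{eq:ito}, we obtain in the limit
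\[
\E\sup_{t\leq T}\left|\int\phi\,d\mu_t-\int\phi f\,dx-\int_0^t\!\!\int\tr\big(\bar\xi_R(u_s)\nabla^2\phi\big)\,dx\,ds\right|\leq Ce'(R).
\]
As $R\to\infty$, the last integrand tends to $u_s^q\Delta\phi$, and it is dominated by $Cu_s^q$. Using a countable dense family of functions $\phi$, we see that $\mu$ is almost surely a solution in the sense of Definition~\ref{def:solution}. So a solution exists. By Lemma~\ref{lem:unique} it is unique, so $\mu$ is deterministic and the convergence holds in probability. This proves statement 1.

For statement 2, take $\xi=\zeta^{1-q}$ and $\psi=1$ in \eqref{eq:replacement} once more. Since $\zeta_i^{1-q}\leq Ca_i$, statement 1 and \eqref{eq:irregular} give
\[
\limsup_{N\to\infty}\E\int_0^T\left|\hat G_{k,N,q}(\mathbf X(t))-G_q(u_t)\right|dt
\leq Ce'(R)+\int_0^T\!\!\int\big(u_t^q-\bar\xi_R(u_t)\big)\,dx\,dt.
\]
The right-hand side tends to zero as $R\to\infty$. \qed

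\end{document}
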